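# The resolution of interventional probing schemes for causal structures with latent variables

Claude

*Autonomous unpublished manuscript*

## Abstract

How large are the statistical differences by which a probing scheme tells causal structures with latent variables apart? Ansanelli, Wolfe and Spekkens showed that three schemes, Observe&Do, all-patterns Observe-or-Do and all-patterns Observe-or-1Do, induce the same dominance order, namely structural dominance of mDAGs. They asked how much further a scheme can be weakened. We show that each of their two weakenings already has a cost, and we determine it up to constant factors. Define the *resolution* of a scheme as the largest total variation distance by which it can witness every failure of structural dominance on $n$ visible nodes. The three schemes have resolutions $1$, $\Theta(1/\sqrt n)$ and $\Theta(1/n)$, respectively. We then show that limiting the number of simultaneous interventions reduces the resolution to zero. We exhibit two distinct mDAGs that realize exactly the same data, for all cardinalities, whenever at most $n^{1/6}/200$ variables are altered in each run. This holds even if every natural value is recorded and the interventions are chosen adaptively.

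## 1 Introduction

An experimenter rules out a causal structure by obtaining data that it cannot realize. Which structures can be ruled out depends on how the visible variables are probed. Ref. [1] proved that even the most informative probing schemes determine a causal structure only up to its marginalized DAG (mDAG) [2]. It also proved that much weaker schemes do equally well. One need not record the natural value of a variable before intervening on it, and one need only be able to force each variable to a single value.

These statements concern exact probabilities and allow interventions on arbitrary subsets of the variables. Consider, however, an experiment in which genes are knocked out. Its statistics are known only up to some error, and only a few genes can be knocked out in one cell. One would like to know whether the conclusions of Ref. [1] survive either limitation. The second is an instance of an open problem posed there: how far can a scheme be weakened while its dominance order remains structural dominance?

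In this work, we treat both limitations through one quantity, the *resolution* of a probing scheme (Definition 2). Our results for $n\ge2$ visible nodes are as follows.

| Probing scheme | Resolution | Result |
|---|---|---|
| Observe&Do | $1$ | Theorem 1 |
| All-patterns Observe-or-Do | $\Theta(1/\sqrt n)$ | Theorem 2 |
| All-patterns Observe-or-1Do | $\Theta(1/n)$ | Theorem 3 |
| Observe&Do altering at most $k$ variables per run | $0$ if $n\ge(200k)^6$ | Theorem 4 |

The lower bounds on the resolution are robust versions of the theorems of Ref. [1]. The upper bounds show that no choice of witness, at any cardinalities, does essentially better. Each comes from a construction that imitates *every* causal hypothesis on some mDAG with an $n$-way common cause, using only common causes of $n-1$ nodes. In Theorem 4 the imitation is exact. Consequently, no scheme with interventions of bounded size distinguishes all mDAGs.

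The closest earlier indistinguishability results that we know are those of Refs. [2, 3]. Ref. [2] gave two mDAGs that agree on each do-pattern separately, but Ref. [1] distinguished them by comparing passive observation with a single-node intervention. Ref. [3] gave particular parameterizations of different structures that small experiments cannot tell apart. Theorem 4 concerns all parameterizations, and all permitted experiments jointly. Work following Ref. [1] has treated passive observation [4] and selection effects [5]. The size and number of interventions have been studied for structures without latent variables [6] and with pairwise confounders [7, 8], where the distinction between $n$-way and $(n-1)$-way common causes does not arise.

Our lower bounds use the perfect-correlation witness of Refs. [1, 9]. Noise-tolerant forms of this witness are known in the absence of interventions [10, 11, 12]. The additional difficulty here is that a node can use the values of earlier nodes to make up for a latent variable that it does not see.

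Section 2 gives the definitions. Section 3 treats Observe&Do, Section 4 treats the two all-patterns schemes, and Section 5 treats interventions of limited size. Section 6 lists open problems. Two proofs are deferred to the appendices.

## 2 Preliminaries

As in Ref. [1], the visible nodes $[n]=\{1,\dots,n\}$ have a fixed temporal ordering. An *mDAG* $\mathfrak G$ consists of directed edges $i\to j$ with $i<j$, together with a family of subsets of $[n]$, called *faces*, that contains the singletons and is closed under taking subsets. We say that $\mathfrak G$ *structurally dominates* $\mathfrak G'$ if it has every edge and every face of $\mathfrak G'$.

A *causal hypothesis* $M$ on $\mathfrak G$ specifies:

- a finite state space $\mathcal X_j$ for each node, containing a value called $0$;
- mutually independent latent variables, each available to the nodes of some face;
- for each node $j$, a function $f_j$ giving its natural value $X_j^\flat$ in terms of the latent variables available to it and the values $X_i^\sharp$ forwarded by its parents.

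Private randomness corresponds to singleton faces. Latent variables may be taken finite without loss of generality (cf. Ref. [13]). Indeed, they only select one of finitely many tuples of response functions, so Carathéodory's theorem lets us replace them, one at a time, by finitely supported variables.

A node is *passive* if it forwards its natural value. When no confusion can arise, we write $X_j$ for the natural value and call it the output of $j$.

**Definition 1 (Probing schemes).** Each scheme is a set of experiments.

- **Observe&Do (O&D).** Fix a string $y$, set $X^\sharp=y$, and record $X^\flat$. The distribution obtained is denoted $P^M(x\mid y)$.
- **All-patterns Observe-or-Do (O-or-D).** Fix $A\subseteq[n]$ and $y_A$, and set $X_A^\sharp=y_A$. The other nodes are passive, and only their values are recorded.
- **All-patterns Observe-or-1Do (O-or-1D).** The same, with $y_A=0$.
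- **$k$-limited Observe&Do.** Record every natural value. Choose each forwarded value as a possibly random function of the record so far, subject to $X_j^\sharp\ne X_j^\flat$ for at most $k$ nodes in each run.

The last scheme can reproduce every do-intervention on at most $k$ nodes. Write $P_e^M$ for the distribution obtained from hypothesis $M$ in experiment $e$, and $\mathrm{TV}$ for total variation distance.

**Definition 2 (Gap and resolution).** For a probing scheme $\mathsf S$, the *gap* of $\mathfrak G'$ over $\mathfrak G$ is
$$\Delta_{\mathsf S}(\mathfrak G',\mathfrak G)=\sup_{M'}\ \inf_{M}\ \sup_{e\in\mathsf S}\ \mathrm{TV}\big(P_e^{M'},P_e^{M}\big).$$
Here $M'$ ranges over hypotheses on $\mathfrak G'$ with arbitrary cardinalities, and $M$ over hypotheses on $\mathfrak G$ with the same state spaces. The *resolution* $r_{\mathsf S}(n)$ is the minimum gap over all pairs of $n$-node mDAGs such that $\mathfrak G$ does not structurally dominate $\mathfrak G'$.

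The gap measures how much error in the data can be tolerated when ruling out $\mathfrak G$. A single $M$ must serve for all experiments, as in the notion of joint realizability of Ref. [1]. Upper bounds on the gap also limit finite-sample tests: if two hypotheses are within $\delta$ in every experiment, then $N$ adaptively chosen runs give records within $N\delta$.

For lower bounds, a failure of structural dominance falls into one of two cases.

**Missing edge.** Some edge $a\to b$ is in $\mathfrak G'$ but not in $\mathfrak G$. If every node other than $a,b$ forwards $0$, then under any hypothesis on $\mathfrak G$ the distribution of $X_b^\flat$ does not depend on what is done to $a$.

**Missing face.** Some set $S$ is a face of $\mathfrak G'$ but not of $\mathfrak G$. We make every node outside $S$ forward $0$, and relabel $S$ as $1,\dots,s$ in temporal order, where $2\le s\le n$. Under a hypothesis on $\mathfrak G$, each latent variable is unavailable to some node of $S$. We can therefore group them into independent variables $\lambda=(\lambda_1,\dots,\lambda_s)$ such that
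$$X_j^\flat=f_j(X^\sharp_{<j},\lambda),\qquad f_j\text{ does not depend on }\lambda_j. \tag{1}$$

We will use the following case of Finner's inequality [10].

**Lemma 1.** Let $\lambda_1,\dots,\lambda_s$ be independent, with $s\ge2$, and let $E_j$ be an event that does not depend on $\lambda_j$. Then $\Pr[E_1\cap\dots\cap E_s]^{s-1}\le\prod_j\Pr[E_j]$.

For upper bounds, call an mDAG *full* if $[n]$ is a face, and *hollow* if its faces are exactly the proper subsets of $[n]$. A latent variable is *hidden from $j$* if it is available to all nodes except $j$. A hypothesis on a hollow mDAG may use any finite collection of independent latent variables, provided each is hidden from some node.

## 3 Resolution of the Observe&Do probing scheme

We begin with the benchmark against which the weaker schemes are compared.

**Theorem 1.** For every $n\ge2$, $r_{\text{O\&D}}(n)=1$.

*Proof.* Let every variable have $q$ values. For a missing edge $a\to b$, let $b$ copy $a$ in $M'$, and let all other nodes forward $0$. Under any $M$ on $\mathfrak G$, some value $y_a$ is output by $b$ with probability at most $1/q$, whatever $a$ forwards. Forwarding that value gives distance at least $1-1/q$.

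For a missing face, let all nodes of $S$ copy one uniform latent variable in $M'$, and take $y=0$. Under $M$, let $p_v$ be the probability that all nodes of $S$ output $v$, and put $m_v=\frac1s\sum_{j\in S}\Pr[X_j^\flat=v]$. Eq. (1), Lemma 1 and the arithmetic-geometric mean inequality give $p_v^{(s-1)/s}\le m_v$. Hence
$$1-\mathrm{TV}\le\sum_v\min(p_v,1/q)\le q^{-1/s}\sum_v p_v^{(s-1)/s}\le q^{-1/s}.$$
In both cases, let $q\to\infty$. ∎

## 4 Resolution under all patterns of do-interventions

Suppose now that the natural value of an intervened variable is not recorded. The resolution is then governed by vertex isoperimetry. We need the following inequality, of a type familiar from Ref. [14]. Appendix A proves it by adapting the induction used for the Boolean cube in Ref. [15].

**Lemma 2.** Let $U,V$ be subsets of a product of $s$ finite probability spaces, with measures $a,b$. Suppose that every point of $U$ differs from every point of $V$ in at least two coordinates. Then $2ab\le(1-a-b)\sqrt s$.

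**Theorem 2.** For every $n\ge2$,
$$\frac1{150\sqrt n}\le r_{\text{O-or-D}}(n)\le\frac4{\sqrt n}.$$
The lower bound is witnessed by binary variables. The upper bound holds for the gap of the full mDAG over the hollow mDAG when the edges of both are $1\to j$ for $j\ge2$.

*Proof of the lower bound.* For a missing edge $a\to b$, let $X_a=1$ and let $b$ copy $a$ in $M'$. Set all other nodes to $0$. Then $X_b=1$ when $a$ is passive, and $X_b=0$ when $a$ is set to $0$. Any hypothesis on $\mathfrak G$ is at distance at least $1/2$ in one of these experiments.

For a missing face, let all nodes of $S$ copy one uniform bit in $M'$. Suppose that $M$, written as in Eq. (1), is within $\delta$ of $M'$ in every experiment. Put $\xi(\lambda)=f_1(\lambda)$. Each value of $\xi$ has probability within $\delta$ of $1/2$.

*Step 1.* Fix a proper subset $A$ of $\{2,\dots,s\}$ and values $y_A$. We claim that under $\mathrm{do}(X_1=0,X_A=y_A)$,
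$$\Pr[\text{every passive node of }S\text{ outputs }\xi(\lambda)]\ge1-4\delta. \tag{2}$$
The argument is a robust form of the subtraction technique that Ref. [1] attributes to Lauand.

Let $E_c$ be the set of $\lambda$ for which all these passive nodes output $c$. The sets $E_0,E_1$ are disjoint, and $\Pr[E_1]\ge\frac12-\delta$. If node 1 is instead left passive, the all-zero outcome occurs exactly on $E_0\cap\{\xi=0\}$. That event therefore has probability at least $\frac12-\delta$. It follows that $\Pr[E_1\cap\{\xi=0\}]\le2\delta$, and so $\Pr[E_1\cap\{\xi=1\}]\ge\frac12-3\delta$. Adding the two lower bounds gives Eq. (2). The inequality is trivial when $A=\{2,\dots,s\}$.

*Step 2.* Fix $z\in\{0,1\}^s$ with $z_1=0$. For each $c\in\{0,1\}$, apply Eq. (2) with $A=\{j\ge2:z_j\ne c\}$ and $y_A=z_A$. If $\xi(\lambda)=c$ and the event in Eq. (2) occurs, then the forwarded string is $z$. Consequently,
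$$\Pr_\lambda\big[\exists j\ge2:\ z_j=\xi(\lambda)\text{ and }f_j(z_{<j},\lambda)\ne\xi(\lambda)\big]\le8\delta. \tag{3}$$

Now take $z_2,\dots,z_s$ uniform and independent, and define
$$e_j(\lambda)=\Pr_z[f_j(z_{<j},\lambda)\ne\xi(\lambda)],\qquad B=\{\lambda:e_j(\lambda)\ge\tfrac12\text{ for some }j\ge2\}.$$
Since $z_j$ is independent of $z_{<j}$, the event in Eq. (3) has $z$-probability at least $1/4$ for each $\lambda\in B$. Thus $\Pr[B]\le32\delta$.

*Step 3.* Suppose that $\lambda,\lambda'$ differ only in coordinate $j$ and that $\xi(\lambda)\ne\xi(\lambda')$. By Eq. (1), $j\ge2$ and $e_j(\lambda)+e_j(\lambda')=1$. One of the two points therefore lies in $B$. So Lemma 2 applies to $\{\xi=0\}\setminus B$ and $\{\xi=1\}\setminus B$.

If $\delta\le1/(150\sqrt s)$, both sets have measure at least $\frac12-33\delta>\frac13$. The lemma would then give $\frac29\le32\delta\sqrt s\le\frac{32}{150}$, which is false. ∎

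*Proof of the upper bound.* Let $M'$ be any hypothesis on the full mDAG with edges $1\to j$. Let $R^a$ be the vector of outputs of nodes $2,\dots,n$ when node 1 forwards $a$. Interventions on those nodes only remove them from the record. The data are therefore determined by the distributions of the pairs $(\mathbf 1[X_1=a],R^a)$, one for each $a$.

We construct $M$ on the hollow mDAG. A latent variable hidden from node 1 holds, for each $a$, a sample $R^a_+$ of $R^a$ conditioned on $X_1=a$ and a sample $R^a_-$ conditioned on $X_1\ne a$. Samples conditioned on null events are arbitrary. For $j\ge2$, let $\beta_j$ be a uniform bit hidden from $j$, and put $W=\sum_j\beta_j$.

Partition $[0,1]$ into consecutive intervals $J_0,\dots,J_{n-1}$ of lengths $\Pr[W=w]$. Partition it again into intervals $I_a$ of lengths $\Pr_{M'}[X_1=a]$. Let $K_a$ be the set of $w$ for which $J_w\cap I_a$ has positive length. It is either empty or an integer interval $[l,r]$. The nodes act as follows.

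- Node 1 picks a uniform point of $J_W$ and outputs the $a$ whose interval $I_a$ contains it.
- Node $j\ge2$, on receiving $a$, *accepts* if $W-\beta_j$ or $W-\beta_j+1$ lies in $K_a$. It outputs its coordinate of $R^a_+$ if it accepts, and of $R^a_-$ otherwise.

The distribution of $X_1$ is correct. If $X_1=a$ and $a$ is forwarded, all nodes accept. Hence the experiments with node 1 passive are reproduced exactly.

Under $\mathrm{do}(X_1=a)$, compare the outputs with the vector that equals $R^a_+$ when $X_1^\flat=a$ and $R^a_-$ otherwise. This vector has the required distribution. The outputs can differ from it only if $X_1^\flat\ne a$ and some node accepts. Acceptance implies $l-1\le W\le r+1$, while $l<W<r$ implies $X_1^\flat=a$. So an error requires $W\in\{l-1,l,r,r+1\}$. Each value of $W$ has probability at most $1/\sqrt n$, by the standard bound on central binomial coefficients. ∎

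The full mDAG structurally dominates the hollow one, so their sets of realizable data are within $4/\sqrt n$ in both directions. Note also that when $X_1$ is binary, $\mathbf 1[X_1=a]$ determines $X_1$, and the same construction works against Observe&Do. The advantage of Theorem 1 over Theorem 2 therefore relies on large cardinalities.

### 4.1 One-value do-interventions

When every intervention sets a variable to $0$, a nonzero value received from an earlier node is known to be natural. A hypothesis can exploit this, and the resolution drops by a further factor of order $\sqrt n$.

**Theorem 3.** For every $n\ge2$,
$$\frac1{8n}\le r_{\text{O-or-1D}}(n)\le\frac8{n-1}.$$
The lower bound is witnessed by binary variables. The upper bound holds for the gap of the full mDAG with no edges over the hollow mDAG with all edges $i\to j$, $i<j$.

*Proof of the lower bound.* The missing-edge argument of Theorem 2 only set variables to $0$, so it applies here. For a missing face, use the shared uniform bit again, and suppose that $M$ is within $\delta\le1/2$ in every experiment.

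Let $E_j=\{\lambda:f_j(0,\dots,0,\lambda)=0\}$. Setting nodes $1,\dots,j-1$ to $0$ shows that $\Pr[E_j]\le\frac12+\delta$. When $S$ is passive, its all-zero outcome is the event $\bigcap_jE_j$, which thus has probability at least $\frac12-\delta$. By Lemma 1 and Bernoulli's inequality,
$$\frac12+\delta\ge\Big(\frac{1-2\delta}{1+2\delta}\Big)^{s-1}\ge1-4\delta(s-1).$$
Hence $\delta\ge1/(8s)$. ∎

*Proof of the upper bound.* We may assume $n\ge9$. A hypothesis on the full mDAG with no edges is a distribution $P$, and the do-pattern $A$ reveals its marginal outside $A$.

*Step 1: reduction to binary $X_1$.* For binary $X_1$, we will construct a hypothesis in which the other nodes ignore the value forwarded by node 1. This suffices, for the following reason.

Given a general $P$, apply that construction to $(\mathbf 1[X_1\ne0],X_2,\dots,X_n)$. When the indicator is $1$, let node 1 output a private sample of $P(X_1\mid X_1\ne0)$. If the other nodes receive $0$ from node 1, they follow the binary construction. If they receive $a\ne0$, they output their coordinates of a sample of $P(\cdot\mid X_1=a)$, held in a further latent variable hidden from node 1.

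When $1\in A$, the error is that of the binary construction. When $1\notin A$, both the true and the simulated records arise from their binary versions by the same operation: if the indicator is $1$, resample the record from $P(\cdot\mid X_1\ne0)$. This cannot increase total variation distance.

*Step 2: decomposing $P$.* Choose a node $p\ge2$, put $N=\{2,\dots,n\}\setminus\{p\}$, and choose a colouring $\chi:N\to\{0,1\}$. Define
$$T(x)=\begin{cases}\{j\in N:x_j\ne0,\ \chi(j)=x_1\}&\text{if }x_p\ne0,\\ \emptyset&\text{if }x_p=0,\end{cases}\qquad \eta=\sum_xP(x)\frac{\mathbf 1[x_p\ne0]}{1+|T(x)|}.$$
Suppose $x$ has $t\ge1$ nonzero entries among nodes $2,\dots,n$. For uniformly random $p$ and $\chi$, the fraction in the definition of $\eta$ has mean
$$\frac t{n-1}\ \mathbb E\,\frac1{1+\mathrm{Bin}(t-1,\frac12)}=\frac{2(1-2^{-t})}{n-1}.$$
For $t=0$ it vanishes. We can therefore fix $p,\chi$ with $\eta\le2/(n-1)\le1/2$.

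Draw $X\sim P$ and then a label $L$ uniformly from $\{\bot\}\cup T(X)$. Let $w_\ell=\Pr[L=\ell]$, and let $P_\ell$ be the distribution of $X$ given $L=\ell$, chosen arbitrarily if $w_\ell=0$. Then $w_\bot>0$ and
$$\Pr[L=\bot,\ X_p\ne0]=\eta,\qquad w_jP_j(x)\le P(x)\frac{\mathbf 1[x_p\ne0]}{1+|T(x)|}\quad(j\in N). \tag{4}$$
In particular, $w_j\le1/2$ for $j\in N$.

*Step 3: the hypothesis.* For $j\in N$, take an exponential clock of rate $w_j$, hidden from $j$. Let $\bot$ ring at a fixed time $t_0>0$ satisfying $e^{-(1-w_\bot)t_0}=w_\bot$. The first label to ring, $\omega$, has distribution $w$. Let $\omega_j$ be the first label other than $j$ to ring. Node $j$ can compute $\omega_j$.

Take independent samples $Y^\ell\sim P_\ell$, with $Y^\bot$ hidden from $p$ and all others hidden from node 1. Then $Y:=Y^\omega$ has distribution $P$. The nodes act as follows.

- Node 1 outputs $\chi(\omega)$ if $\omega\ne\bot$, and $Y^\bot_1$ otherwise. This equals $Y_1$.
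- Node $p$ outputs $Y^\omega_p$ if $\omega\ne\bot$, and $0$ otherwise.
- Node $j\in N$ checks whether all nonzero values received from nodes $2,\dots,j-1$ agree with $Y^{\omega_j}$. If so, it outputs $Y^{\omega_j}_j$. Otherwise it outputs $Y^j_j$.

*Step 4: the error.* Fix $A$. We bound the probability that some passive node's output differs from $Y$, by considering the first such node. By Eq. (4), it is $p$ with probability at most $\eta$.

Suppose instead that it is $j\in N$. All nonzero values received by $j$ agree with $Y$. If $\omega\ne j$, then $\omega_j=\omega$ and $j$ makes no error. So $\omega=j$, which implies $Y_j\ne0$. Moreover, the check must have passed, and $Y_j^{\omega_j}\ne Y_j$. Thus $j=\phi(Y^j,Y^{\omega_j})$, where
$$\phi(x,x')=\min\{i\ge2:\ i\notin A,\ x_i\ne0,\ x_i\ne x_i'\}.$$

We claim that $\Pr[\omega=j,\ \omega_j=\ell]\le w_jv_\ell$, where $v_\bot=1$ and $v_\ell=2w_\ell$ for $\ell\in N$. This is clear for $\ell=\bot$. For $\ell\in N\setminus\{j\}$, put $\theta=\Pr[\omega_j=\ell]$. Given that $j$ rings first, memorylessness makes the remaining race a fresh one with an earlier deadline, so $\ell$ wins it with probability at most $\theta$. Hence $\Pr[\omega=j,\omega_j=\ell]\le w_j\theta$. Also,
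$$\theta=w_\ell+\Pr[\omega=j,\omega_j=\ell]\le w_\ell+\theta/2,$$
which proves the claim.

The first error therefore lies in $N$ with probability at most
$$\sum_\ell v_\ell\sum_{x'}P_\ell(x')\sum_x\sum_{j\in N}w_jP_j(x)\,\mathbf 1[j=\phi(x,x')]\le\eta\sum_\ell v_\ell\le3\eta.$$
Here we used Eq. (4) and the fact that each pair $x,x'$ determines at most one $j$. The total error is at most $4\eta\le8/(n-1)$. ∎

## 5 Equivalence under interventions of limited size

The schemes above have small but positive resolution. We now show that limiting the number of altered variables makes two distinct mDAGs exactly equivalent.

**Theorem 4.** Let $k\ge1$ and $n\ge(200k)^6$. Let $\mathfrak G'$ and $\mathfrak G$ be the full and hollow mDAGs whose edges are $i\to n$ for $i<n$. For every hypothesis $M'$ on $\mathfrak G'$, with any cardinalities, there is a hypothesis $M$ on $\mathfrak G$ such that
$$P^M(x\mid y)=P^{M'}(x\mid y)\quad\text{whenever }x\text{ and }y\text{ differ in at most }k\text{ coordinates}.$$
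Consequently, $\mathfrak G$ and $\mathfrak G'$ realize exactly the same data under the $k$-limited Observe&Do probing scheme.

The idea is to make the first $n-1$ nodes output a word of a random error-correcting code that node $n$ knows. Node $n$ can then undo the interventions. The difficulty is that this word must have an arbitrary prescribed distribution, although no latent variable is available to all nodes to select the code. The next proposition, proved in Appendix B, overcomes this. Call a set of strings *$d$-separated* if distinct members have Hamming distance greater than $d$.

**Proposition 1.** Let $d\ge1$ be an integer, let $m\ge416d\,(72d)^5$, and let $P$ be any distribution on a finite product $\mathcal X_1\times\dots\times\mathcal X_m$. There are independent finite random variables $u,\lambda_1,\dots,\lambda_m$ and a string $X=X(u,\lambda)$ with distribution $P$ such that:

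1. $X_i$ does not depend on $\lambda_i$;
2. for each $\lambda$, the set $\mathcal C(\lambda)$ of values of $X(u,\lambda)$, as $u$ varies, is $d$-separated.

*Proof of Theorem 4.* Take $m=n-1$ and $d=2k$. The size condition holds because $832\cdot144^5<200^6$. The first $m$ nodes have no visible parents, so
$$P^{M'}(x\mid y)=P(x_{<n})\,K(x_n\mid x_{<n},y_{<n})$$
for some distribution $P$ and conditional distribution $K$.

Apply Proposition 1 to $P$. Hide $u$ from node $n$ and hide $\lambda_i$ from node $i$. Node $i<n$ outputs $X_i$. Node $n$, on receiving $y_{<n}$, finds the word $\hat x\in\mathcal C(\lambda)$ within distance $k$ of $y_{<n}$, and samples its output from $K(\cdot\mid\hat x,y_{<n})$. There is at most one such word. If there is none, it outputs $0$.

If $x_{<n}$ is within distance $k$ of $y_{<n}$, then $\hat x=x_{<n}$ on the event $X=x_{<n}$. This proves the stated equality.

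A deterministic $k$-limited experiment forwards a string $y(x)$ when its record is $x$. That record has probability $P^M(x\mid y(x))$, which is one of the entries just matched. Randomized experiments are mixtures of deterministic ones. Finally, every hypothesis on $\mathfrak G$ is already a hypothesis on $\mathfrak G'$, which gives the other inclusion. ∎

## 6 Conclusion

The three probing schemes of Ref. [1] induce the same order on causal structures, but with different resolutions. Discarding the natural values of intervened variables costs a factor of order $\sqrt n$ in the worst case. Restricting interventions to one value costs another such factor. Restricting them to $n^{1/6}/200$ variables per run changes the order itself, and even merges equivalence classes.

Two problems remain open. The first is to find the least $k$ for which the $k$-limited scheme distinguishes all $n$-node mDAGs. Theorems 1 and 4 place it between $n^{1/6}/200$ and $n-1$. We have not optimized the constant or the exponent, and we do not know whether the answer is linear in $n$.

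The second is to determine the resolutions at a fixed cardinality $q$. Theorems 2 and 3 hold for every $q\ge2$. For Observe&Do, we have shown that the resolution is $O(1/\sqrt n)$ at $q=2$ and at least $1-q^{-1/n}$ in general, which leaves the intermediate range undetermined.

## References

[1] M. M. Ansanelli, E. Wolfe and R. W. Spekkens. Everything that can be learned about a causal structure with latent variables by observational and interventional probing schemes. arXiv:2407.01686.

[2] R. J. Evans. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics* 43, 625–648, 2016.

[3] F. Eberhardt. Experimental indistinguishability of causal structures. *Philosophy of Science* 80, 684–696, 2013.

[4] M. M. Ansanelli, E. Wolfe and R. W. Spekkens. The observational partial order of causal structures with latent variables. arXiv:2502.07891.

[5] R. Carey, M. M. Ansanelli, E. Wolfe and R. J. Evans. Distinguishability of causal structures under latent confounding and selection. arXiv:2509.20433.

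[6] K. Shanmugam, M. Kocaoglu, A. G. Dimakis and S. Vishwanath. Learning causal graphs with small interventions. arXiv:1511.00041.

[7] J. Acharya, A. Bhattacharyya, C. Daskalakis and S. Kandasamy. Learning and testing causal models with interventions. arXiv:1805.09697.

[8] R. Addanki, S. P. Kasiviswanathan, A. McGregor and C. Musco. Efficient intervention design for causal discovery with latents. arXiv:2005.11736.

[9] B. Steudel and N. Ay. Information-theoretic inference of common ancestors. *Entropy* 17, 2304–2327, 2015.

[10] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability* 20, 1893–1901, 1992.

[11] M.-O. Renou, Y. Wang, S. Boreiri, S. Beigi, N. Gisin and N. Brunner. Limits on correlations in networks for quantum and no-signaling resources. *Physical Review Letters* 123, 070403, 2019.

[12] D. Centeno, A. Coquet, M. Ciudad Alañón, L. Tendick, M.-O. Renou and E. Wolfe. Coordination requires a common cause in quantum theory. arXiv:2605.03120.

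[13] D. Rosset, N. Gisin and E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation* 18, 910–926, 2018.

[14] S. G. Bobkov and F. Götze. Discrete isoperimetric and Poincaré-type inequalities. *Probability Theory and Related Fields* 114, 245–277, 1999.

[15] D. Christofides, D. Ellis and P. Keevash. An approximate isoperimetric inequality for $r$-sets. arXiv:1203.3699.

[16] R. Aharoni, E. Berger and R. Ziv. Independent systems of representatives in weighted graphs. *Combinatorica* 27, 253–267, 2007.

[17] A. Graf, D. G. Harris and P. Haxell. Algorithms for weighted independent transversals and strong colouring. arXiv:1907.00033.

[18] R. Kothari, D. Racicot-Desloges and M. Santha. Separating decision tree complexity from subcube partition complexity. arXiv:1504.01339.

## Appendix A: Proof of Lemma 2

Put $c=1-a-b$ and use induction on $s$. For $s=0$, one of the two sets is empty.

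For $s\ge1$, let $a_t,b_t$ be the measures of the sections of $U,V$ at the value $t$ of the last coordinate. Averaging the induction hypothesis gives $2\,\mathbb E[a_tb_t]\le c\sqrt{s-1}$.

Put $\alpha=\max_ta_t-a$ and $\beta=\max_tb_t-b$. Every section of $U$ is disjoint from every section of $V$, so $\alpha+\beta\le c$. Expanding $\mathbb E[(a+\alpha-a_t)(b+\beta-b_t)]\ge0$ gives $ab\le\mathbb E[a_tb_t]+\alpha\beta$. Thus
$$2ab\le c\sqrt{s-1}+c^2/2.$$
If $c\le1/(2\sqrt s)$, then $c/2\le\sqrt s-\sqrt{s-1}$ and the claim follows. Otherwise, $2ab\le1/2\le c\sqrt s$. ∎

## Appendix B: Proof of Proposition 1

Let $\Omega=\mathcal X_1\times\dots\times\mathcal X_m$, with the Hamming metric. Write $B(y,r)$ for the closed ball of radius $r$ and $N_r(S)=\bigcup_{y\in S}B(y,r)$. Put $D=2d$ and $J=208D$.

Let $h$ be the least integer with $(3/4)^h\le1/(54d)$. Since $4<(4/3)^5$, we have $4^h<(72d)^5$. We can therefore fix disjoint *blocks* $Z_1,\dots,Z_J\subseteq[m]$, each of size $4^h$.

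The proof has three ingredients. We first generate a word of a random code whose distribution only roughly matches $P$. We then supply common randomness to all but a small random set of nodes. Finally, the nodes that have this randomness correct the distribution exactly.

### B.1 A rough simulation

Given a graph whose vertices are partitioned into classes, an *independent transversal* is an independent set with one vertex in each class. We use the following theorem of Aharoni, Berger and Ziv [16], in the form given by Theorem 3 of Ref. [17]:

> If all classes have size $b$ and the maximum degree is less than $b/2$, then for any real vertex weights there is an independent transversal whose weight is at least the total weight divided by $b$.

**Lemma 3.** Let $\pi$ be a nonnegative function on the vertices of a finite graph. Suppose that it sums to $1$ on each class, and to at most $5/12$ on the neighbours of each vertex. Then there is a random independent transversal containing each vertex $v$ with probability $\pi(v)$.

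*Proof.* Suppose first that $\pi$ is rational, with common denominator $b$, and that its neighbour sums are less than $1/2$. Replace each $v$ by $b\pi(v)$ copies, joining copies of adjacent vertices. The theorem shows that for every weight function $g$, some independent transversal has weight at least $\sum_v\pi(v)g(v)$. By the separating hyperplane theorem, $\pi$ lies in the convex hull of the indicators of independent transversals. This hull is closed, so the general case follows by rational approximation. ∎

**Lemma 4.** There are independent finite random variables $u,\rho_1,\dots,\rho_J$, an index $j(u)$, and a string $Y=Y(u,\rho_{j(u)})$ with distribution $Q$, such that:

1. the restriction of $Y$ to $Z_{j(u)}$ is determined by $u$;
2. for each $\rho=(\rho_1,\dots,\rho_J)$, the set $C_\rho$ of values of $Y$, as $u$ varies, is $D$-separated;
3. $Q\le5P$ pointwise, and $P(S)\le Q(N_D(S))$ for every $S\subseteq\Omega$.

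*Proof.* Define a *packing* to be a family of disjoint nonempty subsets $H_\alpha$ of the support of $P$. Each has a colour $j_\alpha\in[J]$ and a positive quota $t_\alpha\in\{P(T)/2:T\subseteq\Omega\}$, and the following conditions must hold.

- **(P1)** All points of $H_\alpha$ have the same restriction $a_\alpha$ to $Z_{j_\alpha}$.
- **(P2)** Points in sets of different colours have distance greater than $D$.
- **(P3)** For every $y\in H_\alpha$,
$$\sum_{\beta:\ j_\beta=j_\alpha,\ a_\beta\ne a_\alpha}\frac{P(H_\beta\cap B(y,D))}{t_\beta}\le\frac1{12}.$$

The *value* of a packing is $\sum_\alpha(P(H_\alpha)-t_\alpha)$. Deleting points, and discarding any sets that become empty, leaves a packing. Its value falls by at most the mass deleted.

*Step 1: every subset $S$ of the support contains a packing of value at least $P(S)/4$.* Let $\mu$ be the restriction of $P$ to $S$. Let $B_j(y)$ consist of the points of $B(y,D)$ that differ from $y$ somewhere in $Z_j$. Call $j$ *good* for $y\in S$ if both of the following hold:

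- $\mu(B_j(y))\le\mu(B(y,D))/48$;
- at least half of the $\mu$-mass of $B(y,2D)$ agrees with $y$ on $Z_j$.

A point at distance $r$ from $y$ differs from it in at most $r$ blocks. So at most $48D$ indices violate the first condition, and at most $4D$ violate the second. Since $52D=J/4$, some $j$ is good for all points of a set $S'\subseteq S$ with $P(S')\ge\frac34P(S)$.

Let $S_a$ consist of the points of $S$ with restriction $a$ to $Z_j$. Take the nonempty sets $H_a=S'\cap S_a$, with colour $j$ and quotas $t_a=P(S_a)/2$. Their value is at least $P(S)/4$, and (P1) and (P2) hold.

To check (P3) at $y$, suppose that $H_a$ contains a point $w\in B(y,D)$. Then $B(y,D)\subseteq B(w,2D)$ and $j$ is good for $w$, so $t_a\ge\mu(B(y,D))/4$. The sum in (P3) is therefore at most $4\mu(B_j(y))/\mu(B(y,D))\le1/12$.

*Step 2: a packing of maximum value is close to all of the mass.* There are finitely many packings. Take one of maximum value, and put $H=\bigcup_\alpha H_\alpha$. It satisfies $t_\alpha\le P(H_\alpha)$, since otherwise discarding $H_\alpha$ would increase the value.

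Given a subset $S$ of the support, delete the points of $N_D(S)$ and add the packing of Step 1. The remaining old points are at distance greater than $D$ from the new ones, so the result is a packing. By maximality,
$$P(S)\le4P(H\cap N_D(S)).$$
This is Hall's condition for a transport problem. By the max-flow min-cut theorem, the mass of $P$ outside $H$ can be moved into $H$, over distances at most $D$, so that each $y\in H$ receives at most $4P(y)$. The resulting distribution $Q$ is supported on $H$, satisfies $P\le Q\le5P$ there, and has property 3.

*Step 3: sampling $Q$.* Merge the sets $H_\alpha$ with the same pair $(j_\alpha,a_\alpha)$ into one class. For $y$ in a class $K$, put $\pi(y)=Q(y)/Q(K)$. If $y\in H_\beta$, then $\pi(y)\le5P(y)/t_\beta$, because $Q(K)\ge P(H_\beta)\ge t_\beta$.

For each colour $j$, join points of different classes of that colour when their distance is at most $D$. By (P3), the neighbour sums of $\pi$ are at most $5/12$. Let $\rho_j$ be the random independent transversal given by Lemma 3, chosen independently for each colour.

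Let $u$ be an independent random class, equal to $K$ with probability $Q(K)$. Let $j(u)$ be its colour, and let $Y$ be the point of $\rho_{j(u)}$ in $u$. Then $Y\sim Q$. Property 1 follows from (P1). Property 2 follows from (P2) and the fact that each $\rho_j$ is an independent set. ∎

### B.2 Common randomness for most nodes

The next lemma uses the subcube partition for iterated four-bit majority, studied in Ref. [18] following work of Savický.

**Lemma 5.** Let $|Z|=4^h$, and let $(\beta_i)_{i\in Z}$ be independent uniform bits. There is a nonempty set $F(\beta)\subseteq Z$ with $\Pr[i\in F]=(3/4)^h$ for every $i\in Z$. Moreover, the bits other than $\beta_i$ determine whether $i\in F$, and they determine $F$ whenever $i\notin F$.

*Proof.* Partition $\{0,1\}^Z$ into at least two subcubes, and let $F(\beta)$ be the set of coordinates fixed by the cell containing $\beta$. Two points differing only in coordinate $i$ either share a cell, which leaves $i$ free, or lie in two cells that both fix $i$. This gives the last assertion for any such partition.

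We construct the partition recursively, labelling its cells by bits so that the label of a uniform point is uniform. For $h=0$, take the cells $\{0\}$ and $\{1\}$, labelled $0$ and $1$. For the recursive step, use the following partition of $\{0,1\}^4$:
$$\begin{array}{lllll}\text{label }0:&001{\ast},&0{\ast}01,&01{\ast}0,&{\ast}000,\\ \text{label }1:&110{\ast},&1{\ast}10,&10{\ast}1,&{\ast}111.\end{array}$$
Each position is free with probability $1/4$.

Split $Z$ into four equal parts, each carrying the previous partition. Their labels form a uniform point of $\{0,1\}^4$. Find the displayed subcube containing it, retain the cells of the three fixed parts, and leave the fourth part entirely free. Give the resulting cell the label of that subcube.

Whether a part is left free depends only on the other three parts. Hence each step multiplies $\Pr[i\in F]$ by $3/4$. ∎

Apply Lemma 5 independently in each block to obtain sets $F_j\subseteq Z_j$, and put $F=\bigcup_jF_j$. Then
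$$\Pr[i\in F]\le\frac1{54d}\qquad\text{for every }i\in[m]. \tag{5}$$

### B.3 Exact correction

Take $F$ independent of the variables of Lemma 4. A *correction rule* $\psi$ is a family of maps $\psi_{\rho,F}:C_\rho\to\Omega$, each of which has $d$-separated image and leaves the coordinates in $F$ unchanged.

**Lemma 6.** There is a random correction rule $\Psi$, independent of $(u,\rho,F)$, such that $\Psi_{\rho,F}(Y)$ has distribution $P$.

*Proof.* There are finitely many correction rules. By the separating hyperplane theorem, it suffices to find, for each $g:\Omega\to\mathbb R$, a rule with $\mathbb E\,g(\psi_{\rho,F}(Y))\ge\mathbb E_P\,g$. Adding a constant, we may assume $g\ge0$. Put $g^+(x)=\max_{z\in B(x,2D)}g(z)$.

*Step 1: choosing targets.* Fix $\rho$. Since $C_\rho$ is $2d$-separated, each $y\in\Omega$ has at most one point of $C_\rho$ within distance $d$. Call it $c(y)$ when it exists.

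Go through $\Omega$ in decreasing order of $g$, selecting a point whenever it is at distance greater than $3d$ from all points already selected. Then replace each selected $y$ by $c(y)$ if $c(y)$ exists and $g(c(y))\ge g(y)$. The resulting set $I$ has three properties:

- $I$ is $d$-separated;
- every $z\in\Omega$ is within distance $4d$ of some $y\in I$ with $g(y)\ge g(z)$;
- $g(y)\ge g(c(y))$ for every $y\in I$ such that $c(y)$ exists.

For each $x\in C_\rho$, we can thus choose $t(x)\in I$ within distance $2D+4d=8d$ of $x$, with $g(t(x))\ge g^+(x)$. These choices do not depend on $F$.

*Step 2: the rule.* Given $F$, call $y\in I$ *open* if $c(y)$ does not exist or agrees with $y$ on $F$. Define $\psi_{\rho,F}(x)$ by the first applicable case:

1. $t(x)$, if $t(x)$ is open and agrees with $x$ on $F$;
2. an open $y\in I$ with $c(y)=x$, if there is one;
3. $x$.

All three cases preserve the coordinates in $F$. A point left in place by case 3 is at distance greater than $d$ from every open point. Since $I$ and $C_\rho$ are both $d$-separated, so is the image.

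No case decreases $g$. Case 1 applies unless $F$ contains a coordinate in which $t(x)$ differs from $x$ or from $c(t(x))$. There are at most $9d$ such coordinates, so by Eq. (5) case 1 applies with probability at least $5/6$. Hence
$$\mathbb E\,g(\psi_{\rho,F}(Y))\ge\tfrac16\,\mathbb E_Q\,g+\tfrac56\,\mathbb E_Q\,g^+. \tag{6}$$

*Step 3: comparison with $P$.* For any $S\subseteq\Omega$, property 3 of Lemma 4 gives
$$P(S)-Q(S)\le Q(N_D(S)\setminus S)\le5P(N_D(S)\setminus S)\le5\big(Q(N_{2D}(S))-P(S)\big).$$
Equivalently, $P(S)\le\frac16Q(S)+\frac56Q(N_{2D}(S))$. Take $S=\{g\ge\tau\}$, for which $N_{2D}(S)=\{g^+\ge\tau\}$, and integrate over $\tau>0$. This shows that the right-hand side of Eq. (6) is at least $\mathbb E_P\,g$. ∎

### B.4 Completing the proof

For $i\in Z_j$, let $\lambda_i$ consist of the bit $\beta_i$ and an independent copy of $\rho_j$. For $i\in Z_1$, include an independent copy of $\Psi$ as well. For nodes outside the blocks, let $\lambda_i$ be constant.

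Use as $\rho_j$ the copy held in $\lambda_{\min F_j}$, and as $\Psi$ the copy held in $\lambda_{\min F_1}$. The copies are independent of the bits. Hence $u,\rho_1,\dots,\rho_J,\Psi,F$ are mutually independent, with the required distributions. Define
$$X=\Psi_{\rho,F}(Y).$$
By Lemma 6, $X\sim P$. For fixed $\lambda$, its possible values form the image of $\Psi_{\rho,F}$, which is $d$-separated.

It remains to check that node $i$ can compute $X_i$ without $\lambda_i$. By Lemma 5, it can tell whether $i\in F$.

- If $i\notin F$, it knows every $F_j$, and none of the selected copies is held in $\lambda_i$. It therefore knows $u,\rho,\Psi,F$ and can compute all of $X$.
- If $i\in F_j$, then $X_i=Y_i$. When $j(u)=j$, this is determined by $u$. Otherwise it is determined by $u$ and $\rho_{j(u)}$, and the latter is a function of the latent variables of another block.

This proves Proposition 1. ∎
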